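# Discretizing Away the Incidental Parameter Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

When individual heterogeneity is continuous, grouped fixed-effects estimators have both an incidental parameter bias and an approximation bias. We ask whether the second can cancel the first, and we show that a classical estimator makes it do so automatically. If the classification likelihood includes the group shares and is maximized over all partitions, with no limit on the number of groups, the $1/T$ bias disappears for common parameters and all smooth average effects at once. This holds in correctly specified nonlinear models with heterogeneity of any dimension $d$ when $N/T^{d/2}$ tends to infinity, and it fails when this ratio tends to zero. We also derive the leading bias of the one-step estimator with $K$ groups. No choice of $K$ achieves the same cancellation unless heterogeneity follows the Jeffreys density. With a scalar effect, it suffices to bin the fixed-effects estimates into intervals $\sqrt{12}$ standard errors wide and re-estimate the model.

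**JEL codes:** C23, C38.

**Keywords:** Panel data, incidental parameters, classification likelihood, vector quantization.

## 1 Introduction

Replacing individual effects by discrete types is a common way to make a nonlinear panel model manageable. Bonhomme, Lamadon and Manresa (2017, 2022, BLM hereafter) justified this practice when population heterogeneity is continuous. With $T$ periods, $K$ groups and $d$-dimensional heterogeneity, their grouped fixed-effects estimators have an incidental parameter bias that is $O_p(1/T)$ and an approximation bias that is $O_p(K^{-2/d})$. They treat both as costs. They choose $K$ large enough to contain the second, and then apply a jackknife.

In this paper we ask whether the two biases can offset each other. A fixed effect fits an individual's data too well, while a group effect fits them less well. We show that, for optimal partitions, the net bias takes the form
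$$\tfrac12\,\mathbb E\operatorname{tr}\Big\{\Gamma(\alpha)\,\big[\text{within-group covariance at }\alpha-\text{sampling covariance at }\alpha\big]\Big\}.$$
Both covariances refer to the fixed-effects estimates, and only the matrix $\Gamma$ depends on the quantity being estimated. A partition therefore removes all first-order biases if its groups are as dispersed as the estimation noise, at every point and in every direction.

Our main finding is that the classification likelihood with estimated group shares selects such a partition. The shares act as an entropy penalty. When this penalty has weight $\lambda$, the bias is $1-\lambda$ times the fixed-effects bias, and the likelihood itself has $\lambda=1$. No bias formula, sample splitting or choice of $K$ is involved. The cancellation holds when groups contain many individuals, meaning $N/T^{d/2}\to\infty$. When $N/T^{d/2}\to0$ the full fixed-effects bias returns.

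We then remove the shares and impose a number of groups. This gives the one-step estimator, whose behavior as $N,T,K$ grow BLM (2017, footnote 22) left open. We obtain its leading bias for all $K\to\infty$ with $K/N\to0$. Its groups are narrower where individuals are more numerous, so in general no $K$ is right everywhere. We also obtain two-step versions of these results.

The cancellation is a first-order property of correctly specified likelihoods. For $d=1$ it delivers a centered normal limit when $N$ and $T$ grow at the same rate. For $d\ge2$ it delivers a faster rate of convergence than fixed-effects, but we do not obtain a limiting distribution.

**Related literature and outline.** In general models, BLM compute the bias constant only when approximation error is negligible. They also work out the one-step bias in a Gaussian regression. Later work on inference in linear models, such as Beyhum and Mugnier (2025), uses orthogonal moments to make approximation error negligible. Here that error is of first order and serves as the correction. Explicit corrections are given by Hahn and Newey (2004), Arellano and Bonhomme (2009), and Dhaene and Jochmans (2015), who also treat higher orders.

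The classification likelihood with shares appears in Symons (1981) and Celeux and Govaert (1992), and its quadratic version in Chou, Lookabaugh and Gray (1989). Hard classification has been regarded as a source of bias since Bryant and Williamson (1978). Positive results, such as Langevin (2026), rely on a discrete population and vanishing misclassification.

Three earlier ideas are close to our mechanism. First, the spacing of $\sqrt{12}$ standard errors arises in the minimum message length approximation of Wallace and Freeman (1987). Dowe and Wallace (1997) apply that approximation to the Neyman–Scott problem with a given prior, and Brand (2016) shows that the conclusion depends on the prior. Second, Rajkowski (2019, Section 3.1) notes that, for uniform scalar data, the modal partition of a Gaussian Dirichlet process mixture matches the within-group variance to the assumed noise variance. Third, Donoho (2002) and Weissman and Ordentlich (2005) show that compressing long blocks of noisy data at the noise level mimics a posterior draw. In our setting the dimension is fixed, the noise law is estimated, and only second moments match.

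Our proofs use Zador's theorem and its entropy-constrained version. They also use the idea, due to Zamir and Feder (1996) for lattices, that deforming an optimal quantizer reveals its error covariance. We need no description of the optimal cells, and so do not rely on the conjecture of Gersho (1979).

Section 2 defines the estimators, Section 3 contains the main results, and Section 4 covers two-step implementation and covariates. Section 5 concludes. Proofs are collected in Appendix A.

## 2 Grouped fixed-effects with group shares

Let $Z_i$ denote $T$ periods of data on individual $i=1,\dots,N$. It has density $f(Z_i\mid\alpha_{i0},\theta_0)$, where $\alpha_{i0}\in\mathcal A\subset\mathbb R^d$ and $\theta_0\in\Theta$. Let $\ell_i(a,\theta)=\ln f(Z_i\mid a,\theta)/T$. We write $\mathbb E_N$ for the average over individuals, $\|u\|_N^2=\mathbb E_N|u_i|^2$, and $\nabla$ for the derivative in $a$. Limits are taken as $N$ and $T=T_N$ tend to infinity.

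For a partition $P=\{k_i\}$ of the individuals, let
$$\mathcal L(P)=\max_{\theta\in\Theta,\ \alpha(k)\in\mathcal A}\ \mathbb E_N\,\ell_i(\alpha(k_i),\theta).\tag{1}$$
Every estimator we consider selects a partition $\widehat P=\{\widehat k_i\}$ and reports a maximizer $(\widehat\theta,\widehat\alpha)$ of (1). *Fixed-effects* uses singletons. The *one-step* estimator maximizes $\mathcal L(P)$ over partitions with at most $K$ groups. The *penalized* estimator maximizes, over all partitions,
$$T\mathcal L(P)-\lambda\operatorname{Ent}(P),\qquad \operatorname{Ent}(P)=-\sum_k\frac{N_k}{N}\ln\frac{N_k}{N},\tag{2}$$
where $N_k$ is the size of group $k$ and $\lambda>0$ is fixed. For $\lambda=1$ this amounts to maximizing
$$\sum_{i=1}^N\ln\big[p(k_i)\,f(Z_i\mid\alpha(k_i),\theta)\big]$$
over parameters, shares $p(k)$, assignments, and the number of groups.

A *target* is a scalar $\tau_0=\mathbb E_N\,m_i(\alpha_{i0},\theta_0)$, where $m_i$ may depend on $Z_i$. It is estimated by $\widehat\tau=\mathbb E_N\,m_i(\widehat\alpha(\widehat k_i),\widehat\theta)$. Targets include the components of $\theta_0$, average marginal effects, and moments of the individual effects.

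**Example: Neyman–Scott model.** Let $Y_{it}=\alpha_{i0}+U_{it}$, with $U_{it}$ i.i.d. $\mathcal N(0,\theta_0)$. At an interior solution,
$$\widehat\theta=\widehat\theta^{FE}+\mathbb E_N\big(\overline Y_i-\widehat\alpha(\widehat k_i)\big)^2.$$
The first term has bias $-\theta_0/T$, and the second is the within-group variance. Heuristically, intervals of width $\omega$ lower (2) by $T\omega^2/(24\theta_0)-\lambda\ln\omega$, up to a constant. The best width has within-group variance $\omega^2/12=\lambda\theta_0/T$, which suggests a net bias of $-(1-\lambda)\theta_0/T$.

## 3 Asymptotic properties

We first describe the dispersion within optimal groups, and then derive its consequences for estimation.

### 3.1 Classification

**Assumption 1.** *(heterogeneity) The pairs $(Z_i,\alpha_{i0})$ are i.i.d. The sets $\mathcal A$ and $\Theta$ are compact and convex, and $\theta_0$ is interior to $\Theta$. The effect $\alpha_{i0}$ has a fixed bounded density $\pi$, whose support $\mathcal A_0$ lies in the interior of $\mathcal A$.*

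The density $\pi$ is unknown and need not be continuous.

**Definition 1.** *(regular noise) A vector $\zeta_i$, function of $(Z_i,\alpha_{i0})$, is regular if $|\zeta_i|^2$ is uniformly integrable over $N$ and the conditional law of $\zeta_i$ given $\alpha_{i0}=\alpha$ converges weakly for $\pi$-almost every $\alpha$.*

Consider a scale $\varepsilon=\varepsilon_N$ such that
$$\varepsilon\to0,\qquad N\varepsilon^d\to\infty,\qquad \liminf T\varepsilon^2>0,\tag{3}$$
and points
$$x_i=\alpha_{i0}+\zeta_i/\sqrt T+r_i,\qquad \zeta_i\text{ regular},\qquad \|r\|_N=o_p(\varepsilon).\tag{4}$$
The remainders $r_i$ may depend on the whole sample. For centers $c(k)\in\mathbb R^d$ and a continuous positive definite matrix function $G$ on $\mathcal A$, define
$$J(P,c;x,G)=\frac{1}{2\varepsilon^2}\,\mathbb E_N\,e_i'G(\alpha_{i0})e_i+\mathcal C(P),\qquad e_i=x_i-c(k_i).\tag{5}$$
We consider two costs. In *case E*, $\mathcal C(P)=\operatorname{Ent}(P)+d\ln\varepsilon$. In *case K*, $\mathcal C(P)$ is zero if $P$ has at most $K$ groups and infinite otherwise, where $K$ is any sequence with $K\varepsilon^d\to1$.

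We rely on two known results. There are constants $\kappa_d\in\mathbb R$ and $\beta_d>0$ such that, for every $Y$ with a bounded and compactly supported density $q$ on $\mathbb R^d$,
$$\lim_{\varepsilon\to0}\ \inf_{k(\cdot),c}\Big\{\frac{\mathbb E|Y-c(k(Y))|^2}{2\varepsilon^2}+\operatorname{Ent}(k(Y))+d\ln\varepsilon\Big\}=\kappa_d-\int q\ln q,\tag{6}$$
$$\lim_{K\to\infty}K^{2/d}\inf_{c(1),\dots,c(K)}\mathbb E\min_k|Y-c(k)|^2=d\beta_d\Big(\int q^{\frac d{d+2}}\Big)^{\frac{d+2}d}.\tag{7}$$
In (6), $k(\cdot)$ ranges over measurable maps with countably many values. This is the main theorem of Gray, Linder and Li (2002). Equation (7) is Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2).

Let $S_G=\int(\pi^d\det G)^{1/(d+2)}$, and define
$$\begin{aligned}
&\text{case E:}&& V(G)=\kappa_d-\int\pi\ln\frac{\pi}{\sqrt{\det G}},&& w_G(\alpha)=1,\\
&\text{case K:}&& V(G)=\frac d2\,\beta_d\,S_G^{\frac{d+2}d},&& w_G(\alpha)=\beta_d\,S_G^{\frac2d}\Big(\frac{\det G(\alpha)}{\pi(\alpha)^2}\Big)^{\frac1{d+2}}.
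\end{aligned}$$

**Lemma 1.** *Let Assumption 1, (3) and (4) hold. In both cases, $\min_{P,c}J(P,c;x,G)=V(G)+o_p(1)$.*

We call $(P,c)$ *near-optimal* for $(x,G)$ if $J(P,c;x,G)\le V(G)+o_p(1)$. The limit $V(G)$ depends on $G$ in a known way, and does not depend on the noise. Perturbing each in turn gives the next result.

**Lemma 2.** *Under the conditions of Lemma 1, let $(P,c)$ be near-optimal for $(x,G)$, and let $W=w_GG^{-1}$. Then:*

*(a) $\|e\|_N=O_p(\varepsilon)$, and $\mathbb E_N|e_i|^2\mathbf 1\{|e_i|>\delta\}=o_p(\varepsilon^2)$ for every $\delta>0$.*

*(b) $\mathbb E_N\,e_i'\Gamma(\alpha_{i0})e_i=\varepsilon^2\,\mathbb E\operatorname{tr}[\Gamma(\alpha_{i0})W(\alpha_{i0})]+o_p(\varepsilon^2)$ for every continuous symmetric $\Gamma$.*

*(c) $\mathbb E_N\,\xi_i'e_i/\sqrt T=o_p(\varepsilon^2)$ whenever $(\zeta_i,\xi_i)$ is regular.*

Thus the within-group covariance near $\alpha$ is $\varepsilon^2W(\alpha)$. Moreover, discretization error is asymptotically uncorrelated with estimation noise, even though the partition is computed from the same data.

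### 3.2 Estimation

In the next assumption, $L$ and $M$ are the large-$T$ limits of $\ell_i$ and $m_i$ when the true effect is $\alpha$.

**Assumption 2.** *(regularity) The function $\ell_i$ is three times, and $m_i$ twice, continuously differentiable. There are infinitely differentiable functions $L(a,\theta;\alpha)$ and $M(a,\theta;\alpha)$ on $\mathcal A\times\Theta\times\mathcal A$ such that:*

*(i) $L(\alpha,\theta_0;\alpha)-L(a,\theta;\alpha)\ge c_0(|a-\alpha|^2+|\theta-\theta_0|^2)$ for some $c_0>0$.*

*(ii) The derivatives of $\ell_i-L(\cdot,\cdot;\alpha_{i0})$ of orders one to three, and those of $m_i-M(\cdot,\cdot;\alpha_{i0})$ of orders one and two, are bounded on $\mathcal A\times\Theta$ by $R_i/\sqrt T$. Here $R_i$ is a function of $(Z_i,\alpha_{i0})$, $R_i^2$ is uniformly integrable, and $\max_iR_i=o_p(\sqrt T)$.*

*(iii) Let $g_i(a,\theta)$ stack the first two derivatives of $\ell_i$ and the first derivatives of $m_i$, and let $g(a,\theta;\alpha)$ stack those of $L$ and $M$. Then $\sqrt T\,[g_i(\alpha_{i0},\theta_0)-g(\alpha_{i0},\theta_0;\alpha_{i0})]$ is regular.*

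**Assumption 3.** *(information identities) The first derivatives of $\ell_i$ at $(\alpha_{i0},\theta_0)$ have mean zero given $\alpha_{i0}$. For $\pi$-almost every $\alpha$,*
$$T\,\mathbb E\Big[\big(g_i(\alpha,\theta_0)-g(\alpha,\theta_0;\alpha)\big)\nabla\ell_i(\alpha,\theta_0)'\,\Big|\,\alpha_{i0}=\alpha\Big]\ \to\ \frac{\partial g(a,\theta_0;\alpha)}{\partial\alpha'}\Big|_{a=\alpha}.$$

To interpret these conditions, suppose that observations are i.i.d. over time. Then Assumption 3 is differentiation under the integral sign in a correctly specified model. Parts (ii) and (iii) of Assumption 2 hold when the per-period derivatives up to order four have envelopes with uniformly bounded moments of some order $p>2$, and $N=o(T^{p/2})$. The assumptions themselves allow for dynamics and do not require concavity.

We now define the bias. Evaluating derivatives of $L$ and $M$ at $(\alpha,\theta_0;\alpha)$, and taking expectations under $\pi$, let
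$$\Omega(\alpha)=-L_{aa},\qquad H=-\mathbb E\big[L_{\theta\theta}+L_{\theta a}\Omega^{-1}L_{a\theta}\big],$$
$$v=H^{-1}\mathbb E\big[M_\theta+L_{\theta a}\Omega^{-1}M_a\big],\qquad z(\alpha)=\Omega^{-1}\big[M_a+L_{a\theta}v\big].$$
The matrices $\Omega$ and $H$ are positive definite by Assumption 2(i). We multiply $z$ by a smooth function equal to one near $\mathcal A_0$ and zero near the boundary of $\mathcal A$. The orthogonalized target is
$$\psi_i(a,\theta)=m_i(a,\theta)+v'\partial_\theta\ell_i(a,\theta)+z(a)'\nabla\ell_i(a,\theta),\tag{8}$$
and $\Psi(a,\theta;\alpha)$ denotes the same expression formed from $M$ and $L$. Finally, let
$$\phi_i=(\psi_i-m_i)(\alpha_{i0},\theta_0),\qquad \Gamma(\alpha)=\nabla^2\Psi(\alpha,\theta_0;\alpha),\qquad b(\alpha)=-\tfrac12\operatorname{tr}\big[\Gamma(\alpha)\Omega(\alpha)^{-1}\big].$$
With $B=\mathbb E\,b(\alpha_{i0})$, the familiar fixed-effects expansion, which Lemma A2 below also yields, is
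$$\widehat\tau^{FE}=\tau_0+\mathbb E_N\phi_i+\frac BT+o_p\Big(\frac1T+\frac1{\sqrt{NT}}\Big).\tag{9}$$

**Theorem 1.** *Let Assumptions 1, 2 and 3 hold, and let $\widehat P$ maximize (2) up to $o_p(1)$.*

*(i) If $N/T^{d/2}\to\infty$, then*
$$\widehat\tau=\tau_0+\mathbb E_N\phi_i+(1-\lambda)\frac BT+o_p\Big(\frac1T+\frac1{\sqrt{NT}}\Big).\tag{10}$$

*(ii) If $N/T^{d/2}\to0$, then $\widehat\tau$ satisfies (9), whatever the value of $\lambda$.*

The partition does not depend on the target, so $\lambda=1$ removes all first-order biases simultaneously. The reason is that the within-group covariance is $\lambda\Omega^{-1}/T$, while the sampling covariance is $\Omega^{-1}/T$. The proof of (i) also gives $\operatorname{Ent}(\widehat P)=\frac d2\ln T+O_p(1)$, so the effective number of groups is of order $T^{d/2}$.

**Corollary 1.** *In Theorem 1(i), let $\lambda=1$. If $d=1$ and $N=O(T)$, then*
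$$\sqrt{NT}\,(\widehat\tau-\tau_0)\xrightarrow{d}\mathcal N\big(0,\ \lim T\,\mathbb E\phi_i^2\big),$$
*where the variance is that of fixed-effects. If $d\ge2$, then $T(\widehat\tau-\tau_0)\xrightarrow{p}0$, whereas $T(\widehat\tau^{FE}-\tau_0)\xrightarrow{p}B$.*

### 3.3 Comparison with a given number of groups

**Theorem 2.** *Let Assumptions 1, 2 and 3 hold, with $K\to\infty$ and $K/N\to0$. Let $w_\Omega$ be as in case K. The one-step estimator satisfies*
$$\widehat\tau=\tau_0+\mathbb E_N\phi_i+\frac BT-K^{-\frac2d}\,\mathbb E\big[w_\Omega(\alpha_{i0})\,b(\alpha_{i0})\big]+o_p\Big(\frac1T+K^{-\frac2d}+\frac1{\sqrt{NT}}\Big).$$

The approximation bias is a reweighted fixed-effects bias with its sign reversed. It can offset $B/T$ for one target, but the weights prevent it from doing so for all.

**Corollary 2.** *In Theorem 2, let $TK^{-2/d}\to t\in[0,\infty)$. The bias of order $1/T$ vanishes for every target if and only if $t\,w_\Omega=1$ $\pi$-almost everywhere. Such a $t$ exists if and only if $\pi$ is proportional to the Jeffreys density $\sqrt{\det\Omega}$ almost everywhere on $\{\pi>0\}$.*

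## 4 Applying the results

### 4.1 Two-step estimation

Let $\eta_i=\sqrt T\,\Omega(\alpha_{i0})^{-1}\nabla\ell_i(\alpha_{i0},\theta_0)$. We call moments $h_i\in\mathcal A$ *efficient* if
$$\|h-\alpha_0-\eta/\sqrt T\|_N=o_p(T^{-1/2}).$$
The fixed-effects estimates of the $\alpha_{i0}$ are an example.

**Theorem 3.** *Let Assumptions 1, 2, 3 and condition (3) hold, and let $h_i$ be efficient. Suppose that $\widehat P$, with some centers, is near-optimal for $(h,G)$ in case E or case K. Then, with $W=w_GG^{-1}$,*
$$\widehat\tau=\tau_0+\mathbb E_N\phi_i+\frac12\,\mathbb E\operatorname{tr}\Big[\Gamma\Big(\varepsilon^2W-\frac{\Omega^{-1}}T\Big)\Big]+o_p\Big(\varepsilon^2+\frac1{\sqrt{NT}}\Big).\tag{11}$$

In particular, entropy-penalized kmeans with $G=\Omega$ and $\varepsilon^2=1/T$ removes the bias. The weights $G(\alpha_{i0})$ may be replaced by uniformly consistent estimates.

With a scalar effect no clustering algorithm is needed, since equal intervals are asymptotically optimal (Gish and Pierce, 1968). We can parameterize the effect by $\int^a\Omega^{1/2}$, so that $\Omega=1$ and the standard error of $h_i$ is $T^{-1/2}$. If this transformation depends smoothly on $\theta_0$, evaluating it at $\widehat\theta^{FE}$ preserves efficiency.

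**Corollary 3.** *Let Assumptions 1, 2 and 3 hold, with $d=1$, $\Omega=1$ and $N/\sqrt T\to\infty$. Group individuals according to the integer part of $h_i\sqrt{T/12}$, where $h_i$ is efficient. Then (10) holds with $\lambda=1$.*

### 4.2 Kmeans with a data-driven number of groups

BLM use unweighted kmeans. They select the smallest $K$ for which the minimized objective $\widehat Q(K)$ is at most $\gamma\widehat V_h/T$. Here $\gamma>0$ is a constant, with default value one, and $\widehat V_h$ is consistent for $V_h$, which equals $\mathbb E\operatorname{tr}\Omega^{-1}$ when moments are efficient. BLM (2022) obtain the bias constant when $\gamma\to0$. For efficient moments, we obtain it at every fixed $\gamma$.

**Corollary 4.** *Let Assumptions 1, 2 and 3 hold, with $N/T^{d/2}\to\infty$ and $h_i$ efficient. The two-step estimator based on this rule satisfies (9), with $B$ replaced by*
$$B+\frac{\gamma V_h}{2d}\cdot\frac{\int\pi^{d/(d+2)}\operatorname{tr}\Gamma}{\int\pi^{d/(d+2)}}.$$

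**Example (continued).** For the target $\theta_0$ we have $\Gamma=2$ and $\Omega^{-1}=\theta_0$, so the constant is $(\gamma-1)\theta_0$. The default rule happens to be free of first-order bias in this model. In general it is not, because it matches only the average traces of the two covariances.

### 4.3 Covariates

Assumption 3 concerns the joint likelihood of outcomes and covariates. Suppose instead that only a conditional likelihood $\ell_i^c(a,\theta)$ is specified. Let the covariates be strictly exogenous, with a law that depends on the individual only through $\mu_{i0}=\operatorname{plim}\overline X_i$. We can then take $(\alpha_{i0},\mu_{i0})$ as the effect and use the criterion
$$\ell_i(a,\mu,\theta)=\ell_i^c(a,\theta)-\tfrac12|\overline X_i-\mu|^2.$$
Theorems 1 to 3 continue to hold for targets $m_i(a,\theta)$, provided Assumptions 1 and 2 hold for the enlarged effect and Assumption 3 holds for the scores of $\ell_i^c$ (see Appendix A.7). The dimension $d$ now counts both components, and they must have a joint density.

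## 5 Conclusion

In a correctly specified panel likelihood, discretization error and estimation noise bias the estimates in opposite directions. The classification likelihood with group shares equates their covariances and so removes the first-order bias. Imposing a number of groups generally does not.

We have not characterized the boundary case where $N/T^{d/2}$ tends to a positive constant, or the exact order of the remainder in (10). Our results concern near-global optima, and the finite-sample behavior of local search algorithms remains to be studied.

## References

[1] Arellano, M., and S. Bonhomme (2009): "Robust Priors in Nonlinear Panel Data Models," *Econometrica*, 77, 489–536.

[2] Beyhum, J., and M. Mugnier (2025): "Inference after Discretizing Time-Varying Unobserved Heterogeneity," arXiv:2412.07352.

[3] Bonhomme, S., T. Lamadon, and E. Manresa (2017): "Discretizing Unobserved Heterogeneity," working paper, April. Revised version (2022) in *Econometrica*, 90, 625–643.

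[4] Brand, M. (2016): "MML is not Consistent for Neyman-Scott," arXiv:1610.04336.

[5] Bryant, P., and J. A. Williamson (1978): "Asymptotic Behaviour of Classification Maximum Likelihood Estimates," *Biometrika*, 65, 273–281.

[6] Celeux, G., and G. Govaert (1992): "A Classification EM Algorithm for Clustering and Two Stochastic Versions," *Computational Statistics and Data Analysis*, 14, 315–332.

[7] Chou, P. A., T. Lookabaugh, and R. M. Gray (1989): "Entropy-Constrained Vector Quantization," *IEEE Trans. Acoust. Speech Signal Process.*, 37, 31–42.

[8] Dhaene, G., and K. Jochmans (2015): "Split-Panel Jackknife Estimation of Fixed-Effect Models," *Review of Economic Studies*, 82, 991–1030.

[9] Donoho, D. L. (2002): "The Kolmogorov Sampler," technical report, Stanford University.

[10] Dowe, D. L., and C. S. Wallace (1997): "Resolving the Neyman-Scott Problem by Minimum Message Length," *Computing Science and Statistics*, 28, 614–618.

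[11] Gersho, A. (1979): "Asymptotically Optimal Block Quantization," *IEEE Trans. Inform. Theory*, 25, 373–380.

[12] Gilbarg, D., and N. S. Trudinger (2001): *Elliptic Partial Differential Equations of Second Order*, Springer.

[13] Gish, H., and J. N. Pierce (1968): "Asymptotically Efficient Quantizing," *IEEE Trans. Inform. Theory*, 14, 676–683.

[14] Graf, S., and H. Luschgy (2000): *Foundations of Quantization for Probability Distributions*, Springer.

[15] Gray, R. M., T. Linder, and J. Li (2002): "A Lagrangian Formulation of Zador's Entropy-Constrained Quantization Theorem," *IEEE Trans. Inform. Theory*, 48, 695–707.

[16] Hahn, J., and W. K. Newey (2004): "Jackknife and Analytical Bias Reduction for Nonlinear Panel Models," *Econometrica*, 72, 1295–1319.

[17] Langevin, R. (2026): "Bias-Reduced Estimation of Finite Mixtures: An Application to Latent Group Structures in Panel Data," arXiv:2601.20197.

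[18] Rajkowski, Ł. (2019): "Analysis of the Maximal a Posteriori Partition in the Gaussian Dirichlet Process Mixture Model," *Bayesian Analysis*, 14, 477–494.

[19] Symons, M. J. (1981): "Clustering Criteria and Multivariate Normal Mixtures," *Biometrics*, 37, 35–43.

[20] Wallace, C. S., and P. R. Freeman (1987): "Estimation and Inference by Compact Coding," *Journal of the Royal Statistical Society B*, 49, 240–265.

[21] Weissman, T., and E. Ordentlich (2005): "The Empirical Distribution of Rate-Constrained Source Codes," *IEEE Trans. Inform. Theory*, 51, 3718–3733.

[22] Zamir, R., and M. Feder (1996): "On Lattice Quantization Noise," *IEEE Trans. Inform. Theory*, 42, 1152–1159.

# APPENDIX

## A Proofs

Throughout, $C$ denotes a generic constant and $c_1,c_2,\dots$ are fixed positive constants. Bounds stated for all $i$ hold jointly with probability approaching one.

### A.1 Proof of Lemma 1

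We first show that a small set of individuals can be regrouped at negligible cost.

**Lemma A1.** *Under the conditions of Lemma 1, fix a finite partition of $\mathcal A$, and let $D$ be a random set of individuals with $s=|D|/N=O_p(\varepsilon^{1/2})$. Starting from any $(P,c)$, move the members of $D$ to new groups, defined by the element of the finite partition and the cell of a cubic grid of mesh $\varepsilon^{4/5}$ that contain $\alpha_{i0}$. Use cell midpoints as the new centers. Then the members of $D$ contribute $o_p(\varepsilon^2)$ to the new mean squared error, the number of groups rises by $O(\varepsilon^{-4d/5})$, and the entropy rises by at most $o_p(1)$.*

*Proof.* The contribution is at most $Cs\varepsilon^{8/5}+2\,\mathbb E_N|x_i-\alpha_{i0}|^2\mathbf 1\{i\in D\}$. The first term is $O_p(\varepsilon^{21/10})$. The second is $o_p(\varepsilon^2)$ by (3), (4) and uniform integrability. The new label is a function of the old label and of a second label that is constant outside $D$. Hence the entropy rises by at most
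$$-s\ln s-(1-s)\ln(1-s)+s\ln(C\varepsilon^{-4d/5})=o_p(1).\qquad\blacksquare$$

In case K the new partition is feasible for another sequence $K$ with $K\varepsilon^d\to1$. We prove Lemma 1 for all such sequences, so this change is harmless here and below.

We will also use the inequality, valid for any positive definite $G$ and $\delta>0$,
$$(u+r)'G(u+r)\le(1+\delta)\,u'Gu+(1+1/\delta)\,r'Gr.\tag{A1}$$

**Euclidean loss.** Let $y_i$ be i.i.d. with a density $q_N$ supported in a fixed cube, where $q_N\to q$ in $L^2$ and $q$ is bounded. We show that
$$\min_{P,c}\ \frac{\mathbb E_N|y_i-c(k_i)|^2}{2\varepsilon^2}+\mathcal C(P)\ \xrightarrow{p}\ F(q),\tag{A2}$$
where $F(q)$ is the right side of (6) in case E, and half the right side of (7) in case K.

A *codebook* is a family of pairs $(c(k),l_k)$. In case E it is countable with $\sum_ke^{-l_k}\le\varepsilon^{-d}$. In case K it has at most $K$ members, all with $l_k=0$. Let
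$$\chi(y)=\min_k\Big\{\frac{|y-c(k)|^2}{2\varepsilon^2}+l_k\Big\},\qquad F_N(\nu)=\inf_{\text{codebooks}}\int\chi\,d\nu.$$
By Gibbs' inequality, the best lengths in case E for groups with probabilities $p_k$ are $l_k=-\ln p_k+d\ln\varepsilon$. Therefore the left side of (A2) equals $F_N$ at the empirical distribution, and $F_N(q)\to F(q)$ by (6) and (7).

Choose $\sigma=o(\varepsilon)$ with $N\sigma^d\to\infty$, and let $\widehat q$ be the histogram of the $y_i$ with mesh $\sigma$. Its integrated variance is at most $1/(N\sigma^d)$, and its mean tends to $q$ in $L^2$. Hence $\|\widehat q-q\|_{L^2}=o_p(1)$. Let $Q$ be a fixed cube containing the supports of both densities.

Given a codebook and $\delta>0$, add a regular grid on $Q$ with at most $\delta\varepsilon^{-d}$ points and mesh $O(\delta^{-1/d}\varepsilon)$, each point having length zero. In case E, then add $\ln(1+\delta)$ to all lengths to restore the constraint. The new function $\widetilde\chi$ satisfies
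$$\widetilde\chi\le\min(\chi,C_\delta)+\delta\ \text{ on }Q,\qquad \int e^{-\widetilde\chi(y)}dy\le C\varepsilon^d\sum_ke^{-l_k}\le C.$$
The first bound controls its positive part and the second its negative part. So $\|\widetilde\chi\|_{L^2(Q)}\le C'_\delta$ uniformly over codebooks, and
$$\int\widetilde\chi\,q\ \le\ \int\chi\,\widehat q+\delta+C'_\delta\|\widehat q-q\|_{L^2}.$$
The same holds with $q$ and $\widehat q$ exchanged. In case K, changing $K$ by $\delta\varepsilon^{-d}$ changes $\lim F_N(q)$ by $O(\delta)$. Letting $\delta\to0$ gives $F_N(\widehat q)\xrightarrow{p}F(q)$.

The argument also applies when the quadratic term is multiplied by a positive constant, and by (6) and (7) the limit is continuous in that constant. The histogram is obtained from the empirical distribution by moving mass by at most $\sqrt d\,\sigma=o(\varepsilon)$. Inequality (A1), used in both directions, now gives (A2).

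**Reduction to simple noise and weights.** By uniform integrability, $\zeta_i$ can be rounded to finitely many values with a mean squared error that is arbitrarily small, uniformly in $N$. Choose rounding cells whose boundaries are null under the limiting unconditional law of $\zeta_i$. The conditional probability of each value then converges for $\pi$-almost every $\alpha$.

Next, $G$ can be bracketed arbitrarily closely by matrices that are constant on finitely many cubes, and $V$ is continuous under such approximation. By (A1) and (3), we may thus assume that $r_i=0$, that $\zeta_i$ takes finitely many values, and that $G=G_j$ on each of finitely many cubes $Q_j$ covering $\mathcal A$.

**Separating the cubes.** When $\alpha_{i0}\in Q_j$, set $y_i=G_j^{1/2}x_i+t_j$. Choose the translations $t_j$ so that the sets $G_j^{1/2}Q_j+t_j$ are at distance at least four from each other.

The density of $y_i$ is a finite sum indexed by cubes and noise values. By dominated convergence and continuity of translation in $L^2$, it tends in $L^2$ to the density $q$ obtained without noise. A change of variables gives $F(q)=V(G)$.

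For partitions in which no group mixes individuals from different cubes, the criteria in (5) and (A2) coincide after transforming the centers. It remains to show that a minimizer of either criterion can be turned into such a partition at cost $o_p(1)$.

A grid partition shows that both minima are at most $O_p(1)$. Since $\mathcal C(P)\ge d\ln\varepsilon$, both minimizers have mean squared error $O_p(\varepsilon^2\ln(1/\varepsilon))$. For (A2), let $D=\{i:|y_i-c(k_i)|>1\}$. For (5), let $D$ consist of those $i$ for whom $c(k_i)$ lies outside the cube containing $\alpha_{i0}$. Each such $i$ has $\alpha_{i0}$ within $\varepsilon^{1/2}$ of a cube boundary, or has $|\alpha_{i0}-c(k_i)|\ge\varepsilon^{1/2}$.

In both cases $|D|/N=O_p(\varepsilon^{1/2})$, by Markov's inequality and boundedness of $\pi$. Outside $D$, no group mixes cubes. Lemma A1, applied with the partition $\{Q_j\}$, completes the proof. ∎

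### A.2 Proof of Lemma 2

Let $X=\mathbb E_N\,e_i'\Gamma(\alpha_{i0})e_i/\varepsilon^2$. For fixed small $t$ of either sign, Lemma 1 gives
$$J(P,c;x,G)+\tfrac t2X=J(P,c;x,G+t\Gamma)\ge V(G+t\Gamma)-o_p(1).$$
Hence $tX/2\ge V(G+t\Gamma)-V(G)-o_p(1)$. Direct differentiation shows that, in both cases, the derivative of $V(G+t\Gamma)$ at zero is $\frac12\mathbb E\operatorname{tr}[\Gamma W]$. Letting $t\to0$ from both sides proves (b). Taking $\Gamma=I$ gives $\|e\|_N=O_p(\varepsilon)$.

For the rest of (a), apply Lemma A1 to $D=\{i:|e_i|>\delta\}$, which has $|D|/N=O_p(\varepsilon^2)$. This lowers $J$ by at least $\mathbb E_N|e_i|^2\mathbf 1\{i\in D\}/(C\varepsilon^2)-o_p(1)$. By Lemma 1 and near-optimality, the decrease is at most $o_p(1)$.

For (c), the points $x_i+tG(\alpha_{i0})^{-1}\xi_i/\sqrt T$ also satisfy (4). Evaluating $(P,c)$ at these points gives
$$J(P,c;x,G)+t\,\frac{\mathbb E_N\xi_i'e_i}{\varepsilon^2\sqrt T}+t^2\,\frac{\mathbb E_N\xi_i'G(\alpha_{i0})^{-1}\xi_i}{2T\varepsilon^2}\ge V(G)-o_p(1).$$
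The coefficient of $t^2$ is $O_p(1)$. Taking $t$ small and of both signs shows that the coefficient of $t$ is $o_p(1)$. ∎

### A.3 An expansion for a general partition

Let $\Delta^2=|a-\alpha_{i0}|^2+|\theta-\theta_0|^2$. Parts (i) and (ii) of Assumption 2, with the mean value theorem, give
$$c_1\Delta^2-CR_i^2/T\ \le\ \ell_i(\alpha_{i0},\theta_0)-\ell_i(a,\theta)\ \le\ C\Delta^2+CR_i^2/T.\tag{A3}$$

Consider any data-dependent partition, and let $\widehat a_i=\widehat\alpha(\widehat k_i)$. From now on, $x_i$ denotes a maximizer of $\ell_i(\cdot,\widehat\theta)$ on $\mathcal A$, and
$$u_i=\widehat a_i-\alpha_{i0},\qquad e_i=x_i-\widehat a_i,\qquad \rho_i(a)=\ell_i(x_i,\widehat\theta)-\ell_i(a,\widehat\theta).$$
We abbreviate $\Omega_i=\Omega(\alpha_{i0})$ and $\Gamma_i=\Gamma(\alpha_{i0})$.

**Lemma A2.** *Let Assumptions 1, 2 and 3 hold. Let $\varepsilon\to0$ with $\liminf T\varepsilon^2>0$, and suppose that*
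$$|\widehat\theta-\theta_0|+\|u\|_N=O_p(\varepsilon).\tag{A4}$$

*(i) We have $\widehat\theta-\theta_0=o_p(\varepsilon)$ and $\max_i|x_i-\alpha_{i0}|=o_p(1)$, and the $x_i$ satisfy (4) with $\zeta_i=\eta_i$. Uniformly in $i$ and $a\in\mathcal A$,*
$$\begin{gathered}c_2|a-x_i|^2\le\rho_i(a)\le C|a-x_i|^2,\\ \big|\rho_i(a)-\tfrac12(a-x_i)'\Omega_i(a-x_i)\big|\le\big(C|a-x_i|+o_p(1)\big)|a-x_i|^2.\end{gathered}\tag{A5}$$

*(ii) If in addition the $e_i$ satisfy (a), (b) and (c) of Lemma 2 for some $W$, then (11) holds.*

*Proof.* With probability approaching one $\widehat\theta$ is interior, so $\mathbb E_N\partial_\theta\ell_i(\widehat a_i,\widehat\theta)=0$. In each group, either $\widehat\alpha(k)$ is interior and the $\nabla\ell_i$ sum to zero, or $z(\widehat\alpha(k))=0$. Hence $\widehat\tau=\mathbb E_N\psi_i(\widehat a_i,\widehat\theta)$.

The definitions of $z$ and $v$ imply
$$\nabla\Psi(\alpha,\theta_0;\alpha)=0\ \text{ for }\alpha\text{ near }\mathcal A_0,\qquad \mathbb E\,\partial_\theta\Psi(\alpha_{i0},\theta_0;\alpha_{i0})=0.\tag{A6}$$
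Let $\xi_i=\sqrt T\,\nabla\psi_i(\alpha_{i0},\theta_0)$. The vectors $\xi_i$, $\eta_i$ and $\sqrt T\phi_i$ are linear in the vector of Assumption 2(iii), with coefficients that are bounded functions of $\alpha_{i0}$. They are therefore jointly regular. Expanding first in $\theta$ and then in $a$, using (A6) and Assumption 2(ii), we obtain
$$\widehat\tau-\tau_0=\mathbb E_N\phi_i+\mathbb E_N\Big[\frac{\xi_i'u_i}{\sqrt T}+\frac12u_i'\Gamma_iu_i\Big]+O(\mathbb E_N|u_i|^3)+o_p\big(\varepsilon^2+|\widehat\theta-\theta_0|\big).\tag{A7}$$

Since $\mathbb E\phi_i=0$, we have $\mathbb E_N\phi_i=O_p((NT)^{-1/2})$. The $u_i$ are bounded. Applying (A7) to each component of $\theta$ thus gives
$$\widehat\theta-\theta_0=O_p\big(\varepsilon^2+(NT)^{-1/2}\big)=o_p(\varepsilon).$$

By (A3) and the definition of $x_i$,
$$|x_i-\alpha_{i0}|\le C\big(R_i/\sqrt T+|\widehat\theta-\theta_0|\big),\tag{A8}$$
which is $o_p(1)$ uniformly in $i$. So $x_i$ is interior. Its first-order condition reads, uniformly in $i$,
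$$0=\nabla\ell_i(\alpha_{i0},\theta_0)-(\Omega_i+o_p(1))(x_i-\alpha_{i0})+O_p(|\widehat\theta-\theta_0|),$$
which gives (4). A Taylor expansion around $x_i$ gives (A5), except for the lower bound when $|a-x_i|$ exceeds a small constant. For such $a$ that bound follows from (A3). This proves (i).

For (ii), property (a) and part (i) give $\mathbb E_N|u_i|^3=o_p(\varepsilon^2)$. Substitute $u_i=\eta_i/\sqrt T-e_i+r_i$ in the second term on the right of (A7). Up to $o_p(\varepsilon^2)$, it becomes
$$\frac1T\,\mathbb E_N\Big[\xi_i'\eta_i+\frac12\eta_i'\Gamma_i\eta_i\Big]-\frac1{\sqrt T}\,\mathbb E_N(\xi_i+\Gamma_i\eta_i)'e_i+\frac12\,\mathbb E_N\,e_i'\Gamma_ie_i.$$
The middle term is $o_p(\varepsilon^2)$ by (c). The last is $\frac12\varepsilon^2\,\mathbb E\operatorname{tr}[\Gamma W]+o_p(\varepsilon^2)$ by (b).

For the first term, differentiate the identities $\nabla\Psi(\alpha,\theta_0;\alpha)=0$ and $\nabla L(\alpha,\theta_0;\alpha)=0$ in $\alpha$. This shows that the derivatives of $\nabla\Psi$ and $\nabla L$ in their last argument equal $-\Gamma$ and $\Omega$. Moreover, $\nabla\psi_i(a,\theta_0)$ is linear in $g_i(a,\theta_0)$, with coefficients that depend on $a$ only. Assumption 3 therefore gives
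$$\mathbb E[\xi_i\eta_i'\mid\alpha_{i0}]\to-\Gamma_i\Omega_i^{-1},\qquad \mathbb E[\eta_i\eta_i'\mid\alpha_{i0}]\to\Omega_i^{-1}.$$
By uniform integrability and the law of large numbers,
$$\mathbb E_N\big[\xi_i'\eta_i+\tfrac12\eta_i'\Gamma_i\eta_i\big]\xrightarrow{p}-\tfrac12\mathbb E\operatorname{tr}[\Gamma\Omega^{-1}]=B.\tag{A9}$$
This proves (11). ∎

If $\|e\|_N=o_p(\varepsilon)$, then (a), (b) and (c) hold with $W=0$. In particular (9) follows, since for fixed-effects $e_i=0$ and (A3) gives (A4) with $\varepsilon=T^{-1/2}$.

### A.4 Proof of Theorem 1(i) and Theorem 2

For Theorem 1(i), take case E with $\varepsilon^2=\lambda/T$. For Theorem 2, suppose first that $K=O(T^{d/2})$, and take case K with $\varepsilon=K^{-1/d}$. In both cases (3) holds, and $\widehat P$ maximizes $\mathcal L(P)/\varepsilon^2-\mathcal C(P)$ up to $o_p(1)$.

**Preliminary rate.** Group the $\alpha_{i0}$ into at most $\varepsilon^{-d}$ cells of diameter $O(\varepsilon)$. This partition has $\mathcal C\le0$. Comparing it with $\widehat P$ and using (A3),
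$$c_1\big(\|u\|_N^2+|\widehat\theta-\theta_0|^2\big)/\varepsilon^2+\mathcal C(\widehat P)\le O_p(1).$$
Lemma 1, applied to the points $\alpha_{i0}$ with $G=c_1I$, gives
$$\tfrac12c_1\|u\|_N^2/\varepsilon^2+\mathcal C(\widehat P)\ge V(c_1I)-o_p(1).$$
Subtracting yields (A4). Hence Lemma A2(i) applies, and $\|e\|_N=O_p(\varepsilon)$.

**Near-optimality.** For centers in $\mathcal A$, let
$$J^\rho(P,c)=\mathbb E_N\rho_i(c(k_i))/\varepsilon^2+\mathcal C(P).$$
We have $\mathcal L(P)\ge\mathbb E_N\ell_i(x_i,\widehat\theta)-\mathbb E_N\rho_i(c(k_i))$, with equality at $(\widehat P,\widehat\alpha)$. So $(\widehat P,\widehat\alpha)$ minimizes $J^\rho$ up to $o_p(1)$.

Take a minimizer of $J(\cdot,\cdot;x,\Omega)$ and project its centers onto $\mathcal A$. The $x_i$ are bounded away from the boundary of $\mathcal A$. The projection therefore changes only errors whose length exceeds a positive constant, and it does not lengthen them. By Lemma 2(a) the projected pair is near-optimal, and its mean cubed error is $o_p(\varepsilon^2)$. By (A5), its value of $J^\rho$ is $V(\Omega)+o_p(1)$. Thus
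$$J^\rho(\widehat P,\widehat\alpha)\le V(\Omega)+o_p(1).\tag{A10}$$

Let $t(\delta)=\mathbb E_N|e_i|^2\mathbf 1\{|e_i|>\delta\}/\varepsilon^2$. Apply Lemma A1 to $(\widehat P,\widehat\alpha)$ with $D=\{i:|e_i|>\delta\}$. Lemma 1 and (A5) give
$$V(\Omega)-o_p(1)\le J^\rho(\widehat P,\widehat\alpha)-c_2\,t(\delta)+C\delta\|e\|_N^2/\varepsilon^2.$$
By (A10), $t(\delta)\le C\delta\|e\|_N^2/\varepsilon^2+o_p(1)$. Since $t$ is non-increasing and $\delta$ can be taken arbitrarily small, $t(\delta)=o_p(1)$ for every $\delta>0$.

It follows that $\mathbb E_N|e_i|^3=o_p(\varepsilon^2)$. By (A5) and (A10), $(\widehat P,\widehat\alpha)$ is then near-optimal for $(x,\Omega)$. Lemmas 2 and A2(ii) give (11) with $W=w_\Omega\Omega^{-1}$. The bias term is $B/T-\varepsilon^2\,\mathbb E[w_\Omega b]$, as claimed in both theorems.

**Many groups.** By passing to subsequences, the only remaining case of Theorem 2 is $K/T^{d/2}\to\infty$. Take $\varepsilon=T^{-1/2}$. Comparison with a grid partition of the $\alpha_{i0}$ gives (A4) directly. Comparison with a grid partition of the $x_i$ gives
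$$c_2\|e\|_N^2\le\mathbb E_N\rho_i(\widehat a_i)\le CK^{-2/d}=o(1/T).$$
So (9) holds, and the term in $K^{-2/d}$ is absorbed by the remainder. ∎

### A.5 Proof of Theorem 1(ii)

Let $n_i$ be the size of the group containing $i$. We first show that, for any constant $c_*>0$ and any uniformly integrable, identically distributed $S_i\ge0$,
$$\sup_{P,c}\ \mathbb E_N\Big[\big(\lambda\ln n_i+S_i-c_*T|\alpha_{i0}-c(k_i)|^2\big)\mathbf 1\{n_i\ge2\}\Big]\le o_p(1).\tag{A11}$$
By uniform integrability, it suffices to treat a constant $S_i=s$.

Let $d_i(j)$ be the distance from $\alpha_{i0}$ to its $j$th nearest neighbor, or infinity if $j\ge N$. Markov's inequality gives $\Pr(d_i(j)\le t)\le CNt^d/j$. Consider a group of size $n\in[2^{p+1},2^{p+2})$, where $p\ge0$ is an integer. Each member $i$ is at distance at least $d_i(2^p)$ from at least $n/2$ other members. Summing within the group,
$$\sum_i|\alpha_{i0}-c(k)|^2\ge\frac1{2n}\sum_{i,j}|\alpha_{i0}-\alpha_{j0}|^2\ge\frac14\sum_id_i(2^p)^2.$$
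With $s_p=\lambda(p+2)+s$, the left side of (A11) is therefore at most
$$\mathbb E_N\sum_{p\ge0}s_p\,\mathbf 1\big\{d_i(2^p)^2\le4s_p/(c_*T)\big\}.$$
Its expectation is at most $CNT^{-d/2}\sum_p2^{-p}s_p^{1+d/2}$, which tends to zero. This proves (A11).

Since $\operatorname{Ent}(P)=\ln N-\mathbb E_N\ln n_i$, comparing $\widehat P$ with the partition into singletons gives
$$T\big[\mathcal L(\text{singletons})-\mathcal L(\widehat P)\big]\le\lambda\,\mathbb E_N\ln n_i+o_p(1).\tag{A12}$$
By (A3), the left side is at least $c_1T(\|u\|_N^2+|\widehat\theta-\theta_0|^2)-O_p(1)$. By (A11), the right side is at most $\frac12c_1T\|u\|_N^2+o_p(1)$. Hence (A4) holds with $\varepsilon=T^{-1/2}$.

By Lemma A2(i), the left side of (A12) is also at least $c_2T\|e\|_N^2$. Moreover, (A8) and $\widehat\theta-\theta_0=o_p(T^{-1/2})$ give $T|e_i|^2\ge\frac12T|u_i|^2-C(R_i^2+1)$. Therefore
$$\tfrac12c_2T\|e\|_N^2\le\mathbb E_N\Big[\big(\lambda\ln n_i+C(R_i^2+1)-\tfrac14c_2T|u_i|^2\big)\mathbf 1\{n_i\ge2\}\Big]+o_p(1).$$
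By (A11), $\|e\|_N=o_p(T^{-1/2})$, and (9) follows. ∎

### A.6 Proof of Theorem 3

Let $c$ denote the first-step centers. By Lemma 2(a), they are within $O_p(\varepsilon)$ of the $\alpha_{i0}$ in the norm $\|\cdot\|_N$. Using $\theta_0$ and their projections onto $\mathcal A$ as a candidate in (1), we obtain (A4) from (A3).

Lemma A2(i) then gives $\|x-h\|_N=o_p(\varepsilon)$, so $(\widehat P,c)$ is near-optimal for $(x,G)$. As in Section A.4, we may take the centers in $\mathcal A$. Write
$$\overline a_i=c(\widehat k_i),\qquad \overline e_i=x_i-\overline a_i,\qquad \Delta_i=\widehat a_i-\overline a_i.$$
We have $\|\Delta\|_N=O_p(\varepsilon)$. It suffices to show that $\|\Delta\|_N=o_p(\varepsilon)$, because $(\widehat P,\widehat\alpha)$ is then near-optimal and Lemmas 2 and A2(ii) apply.

The vectors $\widetilde\Delta_i=G(\overline a_i)^{-1}\Omega(\overline a_i)\Delta_i$ are constant within groups. Moving the centers by $t\widetilde\Delta_i$ cannot lower $J$ by more than $o_p(1)$. As in the proof of Lemma 2(c), this gives $\mathbb E_N\,\overline e_i'G(\alpha_{i0})\widetilde\Delta_i=o_p(\varepsilon^2)$.

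The matrix $G(\alpha_{i0})G(\overline a_i)^{-1}\Omega(\overline a_i)-\Omega_i$ is bounded, and it is uniformly small when $|\overline e_i|$ is small. Lemma 2(a) and the Cauchy–Schwarz inequality thus give
$$\mathbb E_N\,\overline e_i'\Omega_i\Delta_i=o_p(\varepsilon^2).\tag{A13}$$

Next we claim that, for all small $\delta>0$, with constants that do not depend on $\delta$,
$$\rho_i(\widehat a_i)-\rho_i(\overline a_i)+\overline e_i'\Omega_i\Delta_i\ \ge\ c_3|\Delta_i|^2-C\delta|\overline e_i|^2-C|\overline e_i|^2\mathbf 1\{|\overline e_i|>\delta^2\}.$$
By the first line of (A5), the left side is always at least $c_4|\Delta_i|^2-C|\overline e_i|^2$. This proves the claim when $|\overline e_i|>\delta^2$ or $|\overline e_i|\le\delta|\Delta_i|$. Otherwise both vectors have length at most $\delta$. The second line of (A5) then bounds the left side below by $\frac12\Delta_i'\Omega_i\Delta_i-C\delta(|\Delta_i|^2+|\overline e_i|^2)$, which proves the claim.

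Now average over $i$. By (1), $\mathbb E_N[\rho_i(\widehat a_i)-\rho_i(\overline a_i)]\le0$. Hence (A13) and Lemma 2(a) give $\|\Delta\|_N^2\le C\delta\|\overline e\|_N^2+o_p(\varepsilon^2)$. Letting $\delta\to0$ completes the proof. ∎

Finally, suppose $(P,c)$ minimizes (5) with uniformly consistent estimated weights. For each small $\delta$, Lemma 1 gives
$$J(P,c;h,(1-\delta)G)\le V((1+\delta)G)+o_p(1).$$
Subtracting the lower bound of Lemma 1 for $G/2$ shows that the quadratic term is $O_p(1)$. Letting $\delta\to0$ then shows that $(P,c)$ is near-optimal for $(h,G)$.

### A.7 Proofs of the corollaries and of the extension to covariates

**Corollary 1.** The variable $\sqrt T\phi_i$ is centered and regular, so its variance converges and the Lindeberg condition holds. This gives the first claim. When $d\ge2$ we have $N/T\to\infty$, so $(NT)^{-1/2}=o(1/T)$, which gives the second. ∎

**Corollary 2.** The bias constant is $\mathbb E[(1-tw_\Omega)b]$, so the condition is sufficient.

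For necessity, let $\varphi$ be any smooth function and take
$$m_i(a,\theta)=\varphi(a)-\theta'\,\mathbb E[L_{\theta a}\Omega^{-1}\nabla\varphi].$$
Then $v=0$, and $z=\Omega^{-1}\nabla\varphi$ near $\mathcal A_0$. Differentiating $\Psi$ twice gives $\Gamma=\nabla^2\varphi-2\nabla^2\varphi$ plus terms linear in $\nabla\varphi$. Hence, near $\mathcal A_0$,
$$b=\tfrac12\operatorname{tr}[\Omega^{-1}\nabla^2\varphi]+\nu'\nabla\varphi,$$
for a smooth vector field $\nu$ on $\mathcal A$ that does not depend on $\varphi$.

This operator is uniformly elliptic with no zero-order term. Take a smooth domain that contains $\mathcal A_0$ and whose closure is interior to $\mathcal A$. On it, the Dirichlet problem with any smooth right side has a solution that is smooth in the interior (Gilbarg and Trudinger, 2001, Theorems 6.14 and 6.17). After cutting the solution off away from $\mathcal A_0$, we see that $b$ can equal any smooth function on $\mathcal A_0$. Therefore $(1-tw_\Omega)\pi=0$ almost everywhere. The last claim follows from the formula for $w_\Omega$. ∎

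**Corollary 3.** We verify near-optimality in case E, with $G=1$, $\varepsilon=T^{-1/2}$, and interval midpoints as centers.

First apply (6) to the uniform density on $[0,1]$. A cell of measure $p_k$ contributes at least $p_k^3/12$ to the squared error. So the criterion is at least $\sum_kp_k[p_k^2/(24\varepsilon^2)-\ln(p_k/\varepsilon)]$, and
$$\kappa_1\ge\min_{s>0}\,(s^2/24-\ln s)=\tfrac12-\ln\sqrt{12}.$$

Next, the squared error of individual $i$ is $\varepsilon^2\varphi(h_i/\varepsilon)$, where $\varphi$ is Lipschitz, has period $\sqrt{12}$, and has mean one. By efficiency, $h_i/\varepsilon$ can be replaced by $\alpha_{i0}/\varepsilon+\eta_i$. For $s\ne0$, dominated convergence and the Riemann–Lebesgue lemma give
$$\int e^{\mathrm is\alpha/\varepsilon}\,\mathbb E\big[e^{\mathrm is\eta_i}\mid\alpha_{i0}=\alpha\big]\pi(\alpha)\,d\alpha\to0.$$
Approximating $\varphi$ uniformly by trigonometric polynomials shows that the quadratic term in (5) tends to $1/2$ in probability.

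Lastly, let $q$ be any positive continuous density on $\mathbb R$. Gibbs' inequality, applied to the probabilities that $q$ assigns to the intervals, gives
$$\operatorname{Ent}(\widehat P)+\ln\varepsilon\le-\ln\sqrt{12}-\int\pi\ln q+o_p(1).$$
The infimum of $-\int\pi\ln q$ over such $q$ is $-\int\pi\ln\pi$. Hence $J\le V(1)+o_p(1)$, and Theorem 3 applies with $\varepsilon^2W=1/T$. ∎

**Corollary 4.** Take case K with $G=I$, and define $\varepsilon$ by $2V(I)\varepsilon^2=\gamma V_h/T$. Lemma 1 shows that $\widehat Q(K)/\varepsilon^2\xrightarrow{p}2V(I)s^{-2/d}$ whenever $K\varepsilon^d\to s>0$. Since $\widehat Q$ is monotone, the selected number of groups satisfies $\widehat K\varepsilon^d\xrightarrow{p}1$.

There is thus a deterministic sequence $K$, with $K\varepsilon^d\to1$, that exceeds $\widehat K$ with probability approaching one. The selected partition has $J=\widehat Q(\widehat K)/(2\varepsilon^2)\le V(I)+o_p(1)$, so Theorem 3 applies. The formula follows because $w_I$ is proportional to $\pi^{-2/(d+2)}$ and $d\,\mathbb E\,w_I=2V(I)$. ∎

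**Covariates.** Assumption 3 was used only to obtain $\mathbb E\phi_i=0$ and (A9). In the setting of Section 4.3, $\Omega$ is block diagonal and the $\mu$-block of $z$ is zero. So $\phi_i$ is a combination of conditional scores and has mean zero.

The function $\psi_i$ depends on the argument $\mu$ only through $z$. Hence $\Gamma_{\mu\mu}=0$, and the $\mu$-block of $\xi_i$ is linear in $\nabla\ell_i^c$. By strict exogeneity, this score is uncorrelated with the $\mu$-block of $\eta_i$, which is $\sqrt T(\overline X_i-\mu_{i0})$. Only the $a$-blocks therefore contribute to either side of (A9), and for these the argument is unchanged. ∎
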